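# Capped Forgetting: Sharp Risk Bounds for Mean Tracking under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study moving averages that track a drifting mean under correlated noise. Miyaguchi and Kajino (2019) built their optimizer Cogra on a greedy oracle forgetting rate, and proved that its risk vanishes if the mean has bounded total variation and the correlations decay and stay away from one. We determine the worst-case risk of this oracle up to universal constants, for every correlation envelope, drift speed, and horizon. In particular, convergence needs only that the correlations and the increments of the mean tend to zero. The exact rate also shows that greed is costly. Under correlations of order $\tau^{-\beta}$ with $0<\beta<1$, the squared risk decays as $t^{-\beta/(2-\beta)}$, whereas $t^{-\beta}$ is achievable. We therefore present the capped mean tracker (CMT), an oracle that reads the same four moments and is minimax optimal for all envelopes and drift speeds simultaneously, with no logarithmic loss. Finally, we show that the plug-in tracker used in Cogra does not inherit the convergence of its oracle.

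## 1 Introduction

A learner that forecasts a drifting time series must estimate quantities that move while it observes them. One example is the mean of a stochastic gradient, which variance-based SGD (Schaul, Zhang, and LeCun 2013) needs in order to set its learning rate. Gradients computed from a time series are usually correlated, sometimes over long ranges. We are thus interested in mean estimators that handle both *drift* and *dependence* while storing a single moving average.

The forgetting rate of such an average can be chosen in two ways. One is to tune it to a model of the drift and the dependence. The other is to choose it greedily, by minimizing the error of the next estimate. The greedy choice needs no such model, because it depends only on four current moments. Miyaguchi and Kajino (2019) call it the *oracle rate* and make it the design principle of Cogra.

Their main theorem says that the risk of the oracle tends to zero. It gives no rate, and its bounded-variation assumption forces the mean to converge. It therefore leaves three questions open. **(Q1)** Under what drift does the greedy oracle converge, and how fast? **(Q2)** Can another rule do better with the same four moments? **(Q3)** Does the empirical version of the oracle, the sequential mean tracker (SMT), inherit its convergence, as those authors expected?

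We answer **(Q1)** with a finite-time bound for arbitrary drift and a matching lower bound (Theorems 1 and 2). We answer **(Q2)** with CMT, which improves on the greedy rate by a polynomial factor under long-range dependence and is optimal among all rules (Theorems 3 and 4). The gap appears even for a constant mean in stationary noise (Theorem 5). The answer to **(Q3)** is negative (Proposition 1). Like the theorem they improve, our upper bounds concern rules that are given exact moments. All proofs are in the appendix.

## 2 Problem Setting

A *stream* is a sequence $\{\nabla_t\}_{t\ge1}$ of square-integrable random vectors in $\mathbb R^d$. Write $g_t=\mathbb E\nabla_t$ and $\xi_t=\nabla_t-g_t$. We use $|\cdot|$ for the Euclidean norm, $\langle X,Y\rangle=\mathbb E[X^\top Y]$ for the $L^2$ inner product, and $\|\cdot\|$ for its norm. Put $\sigma_t=\|\xi_t\|$.

Fix $\sigma>0$ and an *envelope* $1=C_0\ge C_1\ge\cdots\ge0$. Throughout, streams satisfy

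$$\sigma_t\le\sigma,\qquad|\langle\xi_s,\xi_t\rangle|\le\sigma_s\sigma_tC_{|s-t|}.\tag{1}$$

We assume neither stationarity nor higher moments. Define

$$\Lambda_m=\sum_{\tau=0}^{m-1}C_\tau,\qquad\phi_m=\sigma\sqrt{\Lambda_m/m}.$$

Up to a constant, $\phi_m$ bounds the noise in an average of $m$ consecutive observations. It is nonincreasing and satisfies $\phi_m\le\sqrt2\,\phi_{2m}$. It tends to zero exactly when $C_\tau$ does.

The estimator and its risk are

$$\bar g_0=0,\qquad\bar g_t=a_t\bar g_{t-1}+(1-a_t)\nabla_t,\qquad r_t=\|\bar g_t-g_t\|.$$

An *oracle rule* chooses deterministic rates $a_t\in\mathbb R$ from the law of the stream. We measure the drift over the last $n\le t$ observations by their variation and their diameter:

$$V_{t,n}=\sum_{s=t-n+2}^{t}|g_s-g_{s-1}|,\qquad\omega_{t,n}=\max_{t-n<i,j\le t}|g_i-g_j|\le V_{t,n}.$$

For $n\ge1$ and $\nu\ge0$, the *worst-case risk* $\mathcal R(n,\nu)$ of a rule is the supremum of $r_t$ over all $t\ge n$ and all streams satisfying (1) and

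$$|g_s-g_{s-1}|\le\nu\qquad(t-n+2\le s\le t).\tag{2}$$

Earlier drift is unrestricted. Thus $n$ is the number of observations since the last abrupt change, and $\nu$ is the speed of gradual change.

## 3 Existing Method: Greedy Forgetting

This section recalls the method of Miyaguchi and Kajino (2019).

### 3.1 The Oracle Rate

Let $\gamma_t=\|\bar g_t-\mathbb E\bar g_t\|$, $\delta_t=|\mathbb E\bar g_{t-1}-g_t|$, and $\epsilon_t=\langle\bar g_{t-1},\xi_t\rangle$. Given the earlier rates, $r_t$ is minimized by

$$a_t^\star=\frac{\sigma_t^2-\epsilon_t}{\sigma_t^2+\gamma_{t-1}^2+\delta_t^2-2\epsilon_t}.\tag{3}$$

If the denominator vanishes, all rates give the same estimate, and we set $a_t^\star=1$. Their Theorem 1 states, in our notation, that $r_t\to0$ if $C_1<1$, $C_\tau\to0$, and $\sum_t|g_{t+1}-g_t|<\infty$.

### 3.2 Online Estimation of the Oracle Rate

SMT drops $\epsilon_t$ and replaces the other moments in (3) by moving averages. It starts from $\bar g_1=\nabla_1$ and $\bar a_1=1/2$. Their Algorithm 1 updates the averages before computing $\bar a_t$, so we read all updates at time $t$ as using $\bar a_{t-1}$. (The first line of their Eq. (9) has $\bar a_t$, which is not yet available at that point.)

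All the averages then share the probability weights $w_{t,s}$ of the expansion $\bar g_t=\sum_{s\le t}w_{t,s}\nabla_s$. Their Eqs. (7)–(9) become

$$\bar a_t=\frac{S_t}{S_t+T_t},\qquad S_t=\sum_{s\le t}w_{t,s}|\nabla_s-\bar g_t|^2,\qquad T_t=\sum_{s\le t}w_{t,s}|\bar g_s-\bar g_t|^2.\tag{4}$$

### 3.3 Discussion

One-step optimality ignores the effect of a rate on later steps. When a new observation is correlated with the current error, the greedy rule gives it little weight, and old noise stays in the average. We will see that, in the worst case, the rule needs about $m\Lambda_m$ observations to reach the accuracy $\phi_m$ that plain averaging reaches with $m$.

## 4 Proposed Analysis and Method

We first find the risk of the greedy oracle (Secs. 4.1 and 4.2). We then modify the oracle (Sec. 4.3) and show that the result is optimal (Sec. 4.4).

### 4.1 Finite-Time Risk of the Greedy Strategy

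**Theorem 1.** *For all positive integers $m,n,t$ with $m\Lambda_m\le n\le t$, the greedy oracle satisfies*

$$r_t\le\max\{125\,\phi_m,\ 2V_{t,n}\}.$$

The bound does not depend on the initial error or on drift outside the window. It yields an exact condition for convergence.

**Corollary 1.** *Assume $C_\tau\to0$. If $|g_{t+1}-g_t|\to0$, the greedy oracle has $r_t\to0$. Conversely, if $\liminf_t\sigma_t>0$ and some oracle rule has $r_t\to0$, then $|g_{t+1}-g_t|\to0$.*

This contains the original theorem. The condition $C_1<1$ is removed, and the mean may now be unbounded or oscillate forever.

### 4.2 Exact Worst-Case Risk

**Theorem 2.** *For every envelope, every $n\ge1$, and every $\nu\ge0$, let*

$$G(n,\nu)=\min_{m:\ m\Lambda_m\le n}\{\phi_m+\nu(m\Lambda_m-1)\}.$$

*The greedy oracle satisfies $10^{-6}\,G(n,\nu)\le\mathcal R(n,\nu)\le125\,G(n,\nu)$.*

The lower bound uses scalar Gaussian streams with monotone means. It shows that the delay $m\Lambda_m$ in Theorem 1 is a property of the greedy rule itself. We have not optimized the constants.

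### 4.3 Capped Mean Tracker (CMT)

CMT divides time into epochs. Within an epoch, it acts greedily as though the mean had not moved since the epoch began, but gives the $k$-th observation a weight of at most $4/k$. A number $B$ records the bias that would remain without drift. A new epoch begins when the true bias exceeds twice the risk predicted in this way. The average itself is never reset.

**Algorithm 1** Capped Mean Tracker, CMT

> **Input:** The stream $\{\nabla_t\}$ and, at time $t$, the moments $\sigma_t,\gamma_{t-1},\delta_t,\epsilon_t$.
> **Output:** Estimates $\{\bar g_t\}$.
> **Initialization:** $\bar g_0\leftarrow0$.
> **for** $t=1,2,\dots$ **do**
> 1. If $t=1$ or $\delta_t^2>4(\gamma_{t-1}^2+B^2)$, begin an epoch: $B\leftarrow\delta_t$ and $k\leftarrow1$. Otherwise, $k\leftarrow k+1$.
> 2. Evaluate (3) with $B$ in place of $\delta_t$. Let $a_t$ be its projection onto $[\max\{0,1-4/k\},\,1]$.
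> 3. Set $\bar g_t\leftarrow a_t\bar g_{t-1}+(1-a_t)\nabla_t$ and $B\leftarrow a_tB$.

**Theorem 3.** *At every time $t$, CMT satisfies*

$$r_t\le\min_{1\le n\le t}\{180\,\phi_n+5\,\omega_{t,n}\}.$$

Compared with Theorem 1, the delay factor $\Lambda_m$ has disappeared, and the variation is replaced by the diameter. CMT is not told $\sigma$, the envelope, or the drift speed.

### 4.4 Optimality

**Theorem 4.** *For every envelope, every $n\ge1$, and every $\nu\ge0$, let*

$$M(n,\nu)=\min_{1\le m\le n}\{\phi_m+\nu(m-1)\}.$$

*CMT satisfies $\mathcal R(n,\nu)\le180\,M(n,\nu)$. Every oracle rule satisfies $\mathcal R(n,\nu)\ge M(n,\nu)/15$. The same lower bound holds for every estimator that is a measurable function of the observations, even if it knows the noise law, $n$, and $\nu$.*

Hence knowing the entire law of the stream cannot improve the worst-case risk of a moving average by more than a constant factor over CMT.

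### 4.5 Discussion

Table 1 evaluates $G^2$ and $M^2$. The two rules have the same order for uncorrelated noise. The gap grows without bound with the correlation time, and under long-range dependence the exponents differ.

**Table 1:** Order of $\mathcal R(n,\nu)^2$ for $\sigma=1$. Every entry is truncated at one. In the second row, constants may depend on $\beta$.

| Envelope | Greedy oracle | CMT (optimal) |
|---|---|---|
| $C_\tau=(1-1/\Lambda)^\tau$, $\Lambda\ge1$ | $\Lambda^2/n+(\Lambda^2\nu)^{2/3}$ | $\Lambda/n+(\Lambda\nu)^{2/3}$ |
| $C_\tau=(1+\tau)^{-\beta}$, $0<\beta<1$ | $n^{-\beta/(2-\beta)}+\nu^{2\beta/(4-\beta)}$ | $n^{-\beta}+\nu^{2\beta/(2+\beta)}$ |

## 5 Related Work

This section places our results among earlier work on forgetting rates and tracking.

Step sizes that minimize the next mean squared error go back at least to George and Powell (2006). Ryzhov, Frazier, and Powell (2015) account for dependence between the estimate and the observation in approximate dynamic programming. Miyaguchi and Kajino (2019) is the closest work, and we know of no stronger guarantee for (3) under general correlations.

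For tuned step sizes, Khodadadian (2026) bounds the cumulative tracking error in terms of a finite covariance factor, with matching lower bounds for geometric correlations over a range of drift. Chandak et al. (2026) treat long-range dependent noise with a fixed target. Hanneke and Yang (2019) and Brock and Nagler (2026) study learning from drifting, mixing data. The optimal exponents in Table 1 agree with the classical ones for regression with dependent errors (Hall and Hart 1990).

The form of the bound in Theorem 3 follows Mazzetto and Upfal (2023). They attain such a bound for independent data, up to an iterated logarithm, with a data-driven window. Their method needs no oracle, so neither result contains the other.

Several of our tools have precedents. The greedy step is a minimum-norm line search, as in Gilbert (1966). Comparing the residuals in a block with its first iterate is familiar from cyclic coordinate descent (Beck and Tetruashvili 2013), which is also slowed by correlated directions (Sun and Ye 2021). Restarting is a standard response to drift (Besbes, Gur, and Zeevi 2015). We also use Le Cam's two-point method (see Tsybakov 2009) and a theorem of Kaluza (1928).

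Our contributions are (i) the exact order of the greedy risk for every envelope, (ii) one rule that uses the same moments and is optimal for all envelopes, and (iii) a counterexample for SMT.

## 6 Case Studies

We now examine two concrete settings analytically. The first completes the answer to **(Q2)**, and the second answers **(Q3)**.

### 6.1 Greedy Performance under Stationary Noise

The streams behind Theorem 2 are designed against the greedy rule. The same slowdown occurs for ordinary processes, including AR(1) noise with a positive coefficient.

**Theorem 5.** *Let $g_t\equiv g\ne0$ and $\langle\xi_s,\xi_t\rangle=\sigma^2C_{|s-t|}$, where $C_\tau$ is positive, log-convex, and tends to zero. The greedy oracle satisfies the following.*

1. *If $\Lambda_\infty=\sum_{\tau\ge0}C_\tau$ is finite, then $t\,r_t^2\to\sigma^2\Lambda_\infty^2$.*
2. *If $C_\tau\asymp(1+\tau)^{-\beta}$ with $0<\beta<1$, then $r_t^2\asymp t^{-\beta/(2-\beta)}$.*

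On these streams, Theorem 3 gives CMT the squared risks $O(\sigma^2\Lambda_\infty/t)$ and $O(t^{-\beta})$, respectively.

### 6.2 SMT Performance

**Proposition 1.** *There is a scalar stream with $g_t=0$, $\sigma_t=1$, $C_1=1/2$, and $C_\tau=0$ for $\tau>400$, on which SMT as given by (4) has $\limsup_t r_t^2\ge0.4$.*

This stream satisfies every assumption of the original theorem. SMT mistakes runs of correlated noise for changes in the mean, and never stops following them.

## 7 Conclusion and Future Work

We have replaced the convergence theorem for greedy forgetting by a two-sided finite-time characterization. The greedy oracle converges under the weakest possible condition on the drift, but it is suboptimal under dependence. Capping its weights and restarting the cap makes it minimax optimal for every envelope.

One direction for future work is an empirical version of CMT. Proposition 1 shows that plug-in moments need a separate analysis. Another is to carry the tracking bounds through to the predictive loss of the resulting SGD.

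## References

Beck, A., and Tetruashvili, L. 2013. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization* 23(4).

Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research* 63(5).

Brock, T., and Nagler, T. 2026. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

Chandak, S.; Yadav, A.; Ozgur, A.; and Bambos, N. 2026. Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis. arXiv:2603.19648.

George, A. P., and Powell, W. B. 2006. Adaptive stepsizes for recursive estimation with applications in approximate dynamic programming. *Machine Learning* 65(1).

Gilbert, E. G. 1966. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control* 4(1).

Hall, P., and Hart, J. D. 1990. Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications* 36(2).

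Hanneke, S., and Yang, L. 2019. Statistical learning under nonstationary mixing processes. In *AISTATS*.

Kaluza, T. 1928. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift* 28.

Khodadadian, S. 2026. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

Mazzetto, A., and Upfal, E. 2023. An adaptive algorithm for learning with unknown distribution drift. In *NeurIPS*.

Miyaguchi, K., and Kajino, H. 2019. Cogra: Concept-drift-aware stochastic gradient descent for time-series forecasting. In *AAAI*.

Ryzhov, I. O.; Frazier, P. I.; and Powell, W. B. 2015. A new optimal stepsize for approximate dynamic programming. *IEEE Transactions on Automatic Control* 60(3).

Schaul, T.; Zhang, S.; and LeCun, Y. 2013. No more pesky learning rates. In *ICML*.

Sun, R., and Ye, Y. 2021. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming* 185.

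Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

## Appendix: Proofs

### A.1 Preliminaries

We use the notation

$$\alpha_t=1-a_t,\qquad u_t=\bar g_{t-1}-g_t,\qquad e_t=\bar g_t-g_t=a_tu_t+\alpha_t\xi_t,\qquad\Delta_t=e_t-u_t.$$

Symbols introduced after this subsection are local to their proofs.

Under the greedy oracle, $e_t$ is the point of least norm on the line through $u_t$ and $\xi_t$. It is orthogonal to $\xi_t-u_t$, so

$$\langle e_t,\xi_t\rangle=r_t^2,\qquad\|u_t\|^2=r_t^2+\|\Delta_t\|^2,\qquad\sigma_t^2=r_t^2+\|\xi_t-e_t\|^2.\tag{5}$$

Let $z_s=\xi_s/\sigma_s$, with $z_s=0$ if $\sigma_s=0$. On an interval $I$ of at most $m$ times, the Gram matrix of the $z_s$ has absolute row sums at most $2\Lambda_m$. Its operator norm is therefore at most $2\Lambda_m$, which gives

$$\sum_{s\in I}\langle Y,z_s\rangle^2\le2\Lambda_m\|Y\|^2\qquad(Y\in L^2).\tag{6}$$

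Both lower bounds use the following weights. For fixed $m$, put $p_k=C_{k-1}-C_k$ for $1\le k<m$, and $p_m=C_{m-1}$. Then

$$p_k\ge0,\qquad\sum_kp_k=1,\qquad\sum_kkp_k=\Lambda_m,\qquad\sum_{k>\tau}p_k\le C_\tau.\tag{7}$$

**Lemma 1.** *Let $L_m=m$ for all $m$, or let $L_m=m\Lambda_m$ for all $m$. Suppose that $\mathcal R(n,\nu)\ge c\phi_m$ for every $m$ such that $n\le L_m$ or $\nu\ge\phi_m/L_m$. Then*

$$\mathcal R(n,\nu)\ge\frac c3\min_{m:\ L_m\le n}\{\phi_m+\nu(L_m-1)\}.$$

*Proof.* Take the largest $m$ with $L_m\le n$ and $\nu(L_m-1)\le\phi_m$. It exists because $L_1=1$. The minimum is at most $2\phi_m$. By maximality, the hypothesis applies to $m+1$, and $\phi_{m+1}\ge\phi_m/\sqrt2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

The key lemma says that the greedy error cannot stay large over a long block while moving only a little. It needs no bound on the rates and no lower bound on the variances.

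**Lemma 2.** *Let $I=\{p+1,\dots,q\}$ with $p\ge1$ and $1\le q-p\le m$, and write $\Lambda=\Lambda_m$. Suppose the greedy oracle has $\underline r=\min_{s\in I}r_s>0$. Put $\rho_s=r_s/\sigma_s$, $X=\sum_{s\in I}\rho_s^2$, and $D=\sum_{s\in I}\|\Delta_s\|^2$. Then*

$$\underline r\le\sqrt{2\Lambda/X}\,\bigl(r_p+\sqrt{\Lambda D}\bigr)+2\sqrt{\Lambda D}.$$

*Proof.* We first decompose each increment as

$$\Delta_j=c_jz_j+y_j,\qquad|c_j|\le\sqrt2\,\|\Delta_j\|,\qquad\|y_j\|\le\sqrt2\,\rho_j\|\Delta_j\|.$$

If $\rho_j^2>1/2$, take $c_j=0$. Otherwise $\xi_j-e_j$ is nonzero, and $\Delta_j$ is a multiple of it. By (5),

$$\Delta_j=\pm\|\Delta_j\|\,\frac{z_j-e_j/\sigma_j}{\sqrt{1-\rho_j^2}},$$

which has the required form.

The vector $e_s-e_p-\sum_{j=p+1}^s\Delta_j$ is deterministic, and hence orthogonal to $z_s$. So for $s\in I$,

$$r_s\rho_s=\langle e_s,z_s\rangle=\langle e_p,z_s\rangle+\sum_{j=p+1}^sc_j\langle z_j,z_s\rangle+\sum_{j=p+1}^s\langle y_j,z_s\rangle.$$

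Take Euclidean norms over $s\in I$. The left side has norm at least $\underline r\sqrt X$. The three terms on the right are bounded as follows.

- By (6), the first has norm at most $\sqrt{2\Lambda}\,r_p$.
- The second is dominated by the convolution of $(|c_j|)$ with $(C_0,\dots,C_{m-1})$. By Young's inequality, its norm is at most $\Lambda\sqrt{2D}$.
- For the third, apply (6) to each $y_j$, then the triangle and Cauchy–Schwarz inequalities. Its norm is at most $\sqrt{2\Lambda}\sum_j\|y_j\|\le2\sqrt{\Lambda XD}$.

Dividing by $\sqrt X$ finishes the proof. ∎

*Proof of Theorem 1.* Write $\Lambda=\Lambda_m$ and $V=V_{t,n}$, and suppose $r_t>\max\{125\phi_m,2V\}$. For $t-n<s\le t$, let

$$v_s=\sum_{j=s+1}^t|g_j-g_{j-1}|,\qquad f_s=r_s+v_s.$$

Since $f_{s-1}\ge\|u_s\|+v_s$ and $\|u_s\|\ge r_s$, (5) gives

$$f_{s-1}^2-f_s^2\ge\|\Delta_s\|^2.\tag{8}$$

Thus $f_s$ is nonincreasing, and $f_s\ge f_t=r_t>2V$. It follows that $r_s\ge f_s/2>0$ and $f_s\le2\sigma$.

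For $p$ in the window, set $\ell=\lceil150\Lambda\sigma^2/f_p^2\rceil$. The bounds $125\phi_m<f_p\le2\sigma$ give

$$\ell\le154\Lambda\sigma^2/f_p^2<m/100.$$

We claim that if $q=p+\ell\le t$, then

$$f_p^2-f_q^2\ge\frac{f_p^2}{100\Lambda}.\tag{9}$$

Suppose not, and use the notation of Lemma 2. By (8), $\sqrt{\Lambda D}\le f_p/10$. Also $\underline r\ge f_q/2\ge0.49f_p$, so $X\ge\ell\,\underline r^2/\sigma^2\ge36\Lambda$. Lemma 2 now gives

$$0.49f_p\le\Bigl(\frac{1.1\sqrt2}{6}+0.2\Bigr)f_p<0.46f_p,$$

which is impossible. This proves (9), and consequently

$$f_q^{-2}-f_p^{-2}\ge\frac1{100\Lambda f_p^2}\ge\frac{\ell}{15400\,\Lambda^2\sigma^2}.$$

Start at $p=t-n+1$ and concatenate such blocks until the next one would pass $t$. Their total length is at least $n-m/100\ge0.99\,m\Lambda$. Summing over the blocks gives

$$r_t^2\le\frac{15400}{0.99}\,\phi_m^2<125^2\phi_m^2,$$

a contradiction. ∎

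*Proof of Corollary 1.* Fix $m$ and take $n=\lceil m\Lambda_m\rceil$. Then $V_{t,n}\to0$, so $\limsup_tr_t\le125\phi_m$. Now let $m\to\infty$.

For the converse, put $N_t=\bar g_t-\mathbb E\bar g_t$, so that $\|N_t\|\le r_t\to0$. The identity $\alpha_t(\xi_t-N_{t-1})=N_t-N_{t-1}$ forces $\alpha_t\to0$. Since $|a_t|\delta_t\le r_t$, we get $\delta_t\to0$. Finally, $|g_t-g_{t-1}|\le\delta_t+r_{t-1}$. ∎

### A.3 Proof of Theorem 2

For the upper bound, apply Theorem 1 with window length $\lceil m\Lambda_m\rceil\le n$, and use $\lceil m\Lambda_m\rceil-1\le2(m\Lambda_m-1)$.

For the lower bound, fix $m$ and write $\Lambda=\Lambda_m$. By Lemma 1, it suffices to prove

$$\mathcal R(n,\nu)\ge10^{-5}\phi_m\quad\text{whenever}\quad n\le m\Lambda\ \text{ or }\ \nu\ge\phi_m/(m\Lambda).\tag{10}$$

We prescribe a slowly moving error and then construct a stream whose greedy error it is. The stream is rescaled at the end. All $Z_t$ and $Z_{k,t}$ below are independent standard Gaussians, and $p_k$ is as in (7).

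**Step 1: an auxiliary process.** For $1\le k\le m$ and $t\ge0$, let

$$U_{k,t}=\sqrt{2/k}\,\sum_{j=1}^{k-1}\sin(\pi j/k)\,Z_{k,t-j}.$$

Then $U_{1,t}=0$. For $k\ge2$, we have $\|U_{k,t}\|=1$ and $\langle U_{k,t},U_{k,t-1}\rangle=\cos(\pi/k)$, so $\|U_{k,t}-U_{k,t-1}\|\le\pi/k$. Moreover, $U_{k,s}\perp U_{k,t}$ when $|s-t|\ge k-1$.

Let $A_{k,t}=\min\{t,k\}$ for even $t$, and $A_{k,t}=\min\{t,k-1\}$ for odd $t$. Define

$$N_{k,t}=A_{k,t}U_{k,t},\qquad N_t=\sum_k\sqrt{p_k}\,N_{k,t},\qquad P_t=\langle N_t,N_t-N_{t-1}\rangle.$$

We have $\|N_{k,t}\|\le k$. Since $|A_{k,t}-A_{k,t-1}|\le1$, we also have $\|N_{k,t}-N_{k,t-1}\|\le1+\pi<5$. Different values of $k$ are independent, so

$$N_0=0,\qquad\|N_t\|^2\le m\Lambda,\qquad\|N_t-N_{t-1}\|\le5,\qquad|P_t|\le5\Lambda.$$

For $t>m$,

$$2P_t=(-1)^t\sum_{k\ge2}p_k(2k-1)+\|N_t-N_{t-1}\|^2.$$

The sum is at least $2\Lambda-2$, and therefore $|P_t|\ge\Lambda-14$.

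Set $\kappa_t=6$ if $t>m$ and $\Lambda\ge100$, and $\kappa_t=6\Lambda$ otherwise. Put $Q_t=P_t+\kappa_t^2$. In the first case, $\Lambda-50\le|Q_t|\le5\Lambda+36$. In the second, $31\Lambda^2\le Q_t\le41\Lambda^2$. In both cases,

$$\kappa_t\Lambda/12\le|Q_t|\le7\kappa_t\Lambda.\tag{11}$$

Note also that $6\le\kappa_t\le6m$ for all $t$, and $\kappa_t\le600$ for $t>m$.

**Step 2: the noise.** Let $H=10^6m\Lambda$ and $g_1=-\sqrt H$. We maintain the invariant

$$u_t=N_{t-1}+J_t,\qquad J_t=b_t+F_{t-1},\qquad H/2\le\|u_t\|^2\le H,\tag{12}$$

where $b_t>0$ is deterministic and $F_{t-1}$ lies in the span of $Z_1,\dots,Z_{t-1}$. It holds at $t=1$ with $b_1=\sqrt H$ and $F_0=0$.

Given (12), we have $H/3\le\|J_t\|^2\le H$. By (11), the number $x=Q_t/\|J_t\|^2$ satisfies $|x|<10^{-3}$. Let $\alpha_t=2x/(1+\sqrt{1-4x})$ and $a_t=1-\alpha_t>0$. Then $\alpha_ta_t=x$ and $|x|/2\le|\alpha_t|\le2|x|$, so

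$$\frac{\kappa_t}{24\cdot10^6\,m}\le|\alpha_t|\le\frac{42\,\kappa_t}{10^6\,m}.\tag{13}$$

Define

$$\xi_t=N_{t-1}+\frac{N_t-N_{t-1}+\kappa_tZ_t}{\alpha_t}.$$

With the rate $a_t$, we obtain

$$e_t=N_t+\kappa_tZ_t+a_tJ_t,\qquad\Delta_t=N_t-N_{t-1}+\kappa_tZ_t-\alpha_tJ_t.$$

The process $N$, the variable $Z_t$, and $J_t$ are mutually orthogonal. Hence

$$\langle e_t,\Delta_t\rangle=Q_t-\alpha_ta_t\|J_t\|^2=0.$$

Since $\Delta_t=\alpha_t(\xi_t-u_t)\ne0$, the rate $a_t$ is exactly the greedy rate.

The decomposition in (12) persists with

$$F_t=a_tF_{t-1}+\kappa_tZ_t,\qquad b_{t+1}=a_tb_t+g_t-g_{t+1}.$$

Step 4 chooses $g_{t+1}\le g_t$ so that the norm bounds persist as well. By (13), $\alpha_t^2H\le\kappa_t^2/500$, and so

$$\kappa_t^2\le\|\Delta_t\|^2\le25+1.002\,\kappa_t^2.\tag{14}$$

In particular, $\|\Delta_t\|^2\le4\cdot10^5$ for $t>m$.

**Step 3: the envelope.** Write

$$\alpha_t\xi_t=\kappa_tZ_t+\sum_k\sqrt{p_k}\,Y_{k,t},\qquad Y_{k,t}=\alpha_tN_{k,t-1}+N_{k,t}-N_{k,t-1}.$$

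By (13), $\|Y_{k,t}\|\le m|\alpha_t|+5\le\kappa_t$. Thus $\kappa_t\le|\alpha_t|\sigma_t\le\sqrt2\,\kappa_t$, and (13) gives $\sigma_t\le4\cdot10^7m$.

We have $Y_{k,s}\perp Y_{k,t}$ when $|s-t|\ge k$. So for $s\ne t$, (7) gives

$$|\alpha_s\alpha_t|\,|\langle\xi_s,\xi_t\rangle|\le\kappa_s\kappa_t\sum_{k>|s-t|}p_k\le|\alpha_s\alpha_t|\,\sigma_s\sigma_tC_{|s-t|}.$$

After multiplication by $\lambda=\sigma/(4\cdot10^7m)$, the stream satisfies (1). Scaling does not change the greedy rates.

**Step 4: the mean.** Suppose first that $\nu\ge\phi_m/(m\Lambda)$. At every step, choose $g_{t+1}$ so that

$$b_{t+1}=\sqrt{a_t^2b_t^2+\|\Delta_t\|^2}.\tag{15}$$

Then $\|u_{t+1}\|^2=r_t^2+\|\Delta_t\|^2=\|u_t\|^2=H$, so (12) holds at all times.

Compare (15) with $\|F_t\|^2=a_t^2\|F_{t-1}\|^2+\kappa_t^2$. By (14) and induction, $b_{t+1}^2\ge\|F_t\|^2$. Therefore $b_{t+1}^2\ge\|J_{t+1}\|^2/2\ge H/6$. For $t>m$, it follows that

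$$0\le g_t-g_{t+1}\le\frac{\|\Delta_t\|^2}{b_{t+1}}\le\frac{10^3}{\sqrt{m\Lambda}},\qquad r_t^2=H-\|\Delta_t\|^2\ge H/2.$$

After scaling, these increments are at most $\phi_m/(m\Lambda)$. Thus (2) holds at time $m+n$.

Suppose instead that $n\le m\Lambda$. Use (15) for $t\le m$, and keep the mean constant at times $m+1,\dots,m+n$. By (5) and (14),

$$r_{m+j}^2\ge H-4\cdot10^5j\ge H/2\qquad(1\le j\le n).$$

So (12) holds through time $m+n$, and (2) holds at that time. Continue the stream with constant, noiseless observations.

In both cases, the scaled risk at time $m+n$ is at least $\lambda\sqrt{H/2}\ge10^{-5}\phi_m$. This proves (10). ∎

### A.4 Proof of Theorem 3

**Step 1: the predicted risk.** Consider an epoch that begins at time $s$. Let $B_0=\delta_s$, and let $B_k$ be the value of $B$ after its $k$-th step. Fix a unit vector $v\in\mathbb R^d$ and define

$$x_k=\bar g_{s+k-1}-\mathbb E\bar g_{s+k-1}+B_kv,\qquad\theta_k=\|x_k\|.$$

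In this step, index $\xi$ and $\alpha$ by position within the epoch. Then

$$x_k=(1-\alpha_k)x_{k-1}+\alpha_k\xi_k,$$

and $\alpha_k$ minimizes the norm of this expression over $[0,\min\{1,4/k\}]$. Hence $\theta_k$ is nonincreasing, and $\theta_1\le\sigma$.

We show that if $k\ge4$ and the epoch lasts at least $2k$ steps, then

$$\theta_{2k}\le\theta_k/2+3\phi_k.\tag{16}$$

For $k<j\le2k$, expand

$$x_j=\Pi_jx_k+F_j,\qquad\Pi_j=\prod_{i=k+1}^j(1-\alpha_i),\qquad F_j=\sum_{i=k+1}^jw_{j,i}\xi_i.$$

The weights $w_{j,i}$ lie in $[0,4/k]$ and sum to at most one. By (1), $|\langle F_j,\xi_i\rangle|\le8\phi_k^2$ for $k<i\le2k$. Consequently $\|F_j\|^2\le8\phi_k^2$.

Suppose $\alpha_j=4/j$ for at least $k/2$ of these indices. Then $\Pi_{2k}\le\exp(-1)<1/2$, and (16) follows from the triangle inequality.

Otherwise, at least $k/2$ indices have $\alpha_j<4/j$. At each of them, first-order optimality gives $\langle x_j,\xi_j-x_{j-1}\rangle\ge0$. Multiplying by $1-\alpha_j$ yields $\theta_j^2\le\langle x_j,\xi_j\rangle$. By (6), one of these indices also satisfies $|\langle x_k,\xi_j\rangle|\le2\phi_k\theta_k$. For that index,

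$$\theta_{2k}^2\le\theta_j^2\le2\phi_k\theta_k+8\phi_k^2\le(\theta_k/2+3\phi_k)^2.$$

This proves (16).

For $1\le k\le4$, we have $\theta_k\le\sigma\le2\phi_k$. Since $\sqrt2\,(15/2+3)<15$, induction with (16) gives $\theta_k\le15\phi_k$ whenever $k$ is a power of two. For general $k\ge1$, let $k'$ be the largest power of two not exceeding $k$. Then

$$\theta_k\le15\phi_{k'}\le15\sqrt2\,\phi_{2k'}\le22\,\phi_{k+1}.$$

**Step 2: the true risk.** Let time $t$ be the $k$-th step of the epoch. If $k=1$, then $r_t=\theta_1$. If $k\ge2$, no new epoch began at time $t$, so $\delta_t\le2\theta_{k-1}$. In that case,

$$r_t^2=\gamma_t^2+a_t^2\delta_t^2\le5\theta_{k-1}^2.$$

In both cases,

$$r_t\le50\,\phi_k.\tag{17}$$

If $s\ge2$, the test that began the epoch gives $\theta_0^2=\gamma_{s-1}^2+\delta_s^2\le\frac54\delta_s^2$. Thus we also have

$$r_t\le\sqrt5\,\theta_0\le\tfrac52\,\delta_s.\tag{18}$$

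**Step 3: comparison with a window.** Fix $n\le t$ and write $\omega=\omega_{t,n}$. If $k\ge n/2$, (17) gives $r_t\le71\phi_n$. Otherwise $s\ge2$, and $s-1$ lies in the window. Let the preceding epoch begin at time $s'$.

If $s-s'\ge n/2$, apply (17) at time $s-1$. This gives $\delta_s\le r_{s-1}+\omega\le71\phi_n+\omega$.

If $s-s'<n/2$, then $s'$ also lies in the window. Write

$$\mathbb E\bar g_{s-1}=\Pi\,\mathbb E\bar g_{s'-1}+\sum_{i=s'}^{s-1}w_ig_i,$$

where $\Pi=\prod_{i=s'}^{s-1}a_i$ and the $w_i$ are nonnegative with sum $1-\Pi$. Replacing $\mathbb E\bar g_{s'-1}$ by $g_{s'}$ changes this vector by $\Pi\delta_{s'}$ in norm, and leaves a convex combination of means in the window. Hence $\delta_s\le\Pi\delta_{s'}+\omega$. Now $\Pi\delta_{s'}$ is the value of $B$ tested at time $s$, so it is less than $\delta_s/2$. Therefore $\delta_s\le2\omega$.

In either case, (18) gives $r_t\le180\phi_n+5\omega$. ∎

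### A.5 Proof of Theorem 4

The upper bound follows from Theorem 3, since (2) implies $\omega_{t,m}\le\nu(m-1)$ for $m\le n$.

By Lemma 1, it remains to show $\mathcal R(n,\nu)\ge\phi_m/5$ whenever $n\le m$ or $\nu\ge\phi_m/m$. Put $t=n+3m$ and $K=\sqrt{3m^3\Lambda_m}$. With independent standard Gaussians $Z_{k,i}$, define

$$\xi_s=\sigma\sum_{k=1}^m\sqrt{\frac{p_k}{k}}\sum_{j=0}^{k-1}Z_{k,s-j},\qquad Y=\frac1K\sum_{k=1}^m\sqrt{kp_k}\sum_{i=1}^{3m}\min\{i,m\}\,Z_{k,n+i}.$$

The covariance of the noise at lag $\tau$ is $\sigma^2\sum_kp_k(1-\tau/k)_+$. By (7), the noise satisfies (1), and $\|Y\|\le1$.

Let $g_s=\langle Y,\xi_s\rangle$. For $s\le t$,

$$g_s=\frac\sigma K\sum_kp_k\sum_{j=0}^{k-1}\min\{(s-j-n)_+,\,m\}.$$

These means have increments at most $\sigma\Lambda_m/K\le\phi_m/m$. They equal $\phi_m/\sqrt3$ for $t-m<s\le t$. So (2) holds in both cases.

**Oracle rules.** The estimate is a linear combination of the observations with deterministic coefficients. Therefore $\mathbb E\bar g_t=\langle Y,\bar g_t-\mathbb E\bar g_t\rangle$, and $\gamma_t\ge|\mathbb E\bar g_t|$. It follows that

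$$r_t^2\ge(\mathbb E\bar g_t)^2+(\mathbb E\bar g_t-g_t)^2\ge g_t^2/2=\phi_m^2/6.$$

**Measurable estimators.** Compare the means $(g_s)$ with the zero means. Shifting the $Z_{k,i}$ by their coefficients in $Y$ shifts each $\xi_s$ by $g_s$. The two laws of the observations thus have Kullback–Leibler divergence at most $\|Y\|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every real $y$ satisfies $y^2+(y-g_t)^2\ge g_t^2/2$. Integrating this against the minimum of the two laws shows that the two squared risks sum to at least $g_t^2/4$. One of them is therefore at least $\phi_m^2/24$. ∎

### A.6 Proof of Theorem 5

By scaling, assume $\sigma=1$. Put $R_t=r_t^2$. The mean is constant, so $u_t=e_{t-1}$ for $t\ge2$. Hence $R_t$ is nonincreasing, and it tends to zero by Corollary 1.

**Step 1: signs of the weights.** Let $w_{t,s}=\alpha_s\prod_{j=s+1}^ta_j$. By (5),

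$$R_t=\sum_{s\le t}w_{t,s}C_{t-s},\qquad\epsilon_{t+1}=\sum_{s\le t}w_{t,s}C_{t+1-s}.$$

We have $\alpha_1=R_1=|g|^2/(1+|g|^2)\in(0,1)$. If the weights at time $t$ are nonnegative, then $0\le\epsilon_{t+1}\le R_t<1$, and

$$\alpha_{t+1}=\frac{R_t-\epsilon_{t+1}}{(R_t-\epsilon_{t+1})+(1-\epsilon_{t+1})}\in[0,1/2].$$

By induction, all weights are nonnegative, $R_t\ge w_{t,1}C_{t-1}>0$, and $h_t=\alpha_t/R_t$ lies in $[0,1]$.

By (5), $R_{t-1}-R_t=\alpha_t^2\|\xi_t-e_{t-1}\|^2\le4R_t^2$. So $R_t/R_{t-1}\to1$. Since also $\|\xi_t-e_{t-1}\|\to1$,

$$R_t^{-1}-R_{t-1}^{-1}=(1+o(1))\,h_t^2.\tag{19}$$

**Step 2: inverting the convolution.** Put $W_t=\prod_{j\le t}a_j^{-1}$, $Y_0=0$, and

$$Y_t=W_tR_t=\sum_{s=1}^t\alpha_sW_sC_{t-s}.$$

For $t\ge2$, we have $R_t=\langle e_t,e_{t-1}\rangle=a_tR_{t-1}+\alpha_t\epsilon_t\ge a_tR_{t-1}$. Therefore

$$a_t\le Y_{t-1}/Y_t\le1.\tag{20}$$

Let $C(z)=\sum_\tau C_\tau z^\tau$. Kaluza's theorem states that if $(C_\tau)$ is positive and log-convex with $C_0=1$, then $1/C(z)=1-\sum_{j\ge1}d_jz^j$ with every $d_j\ge0$.

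Thus $q_k=1-\sum_{j\le k}d_j$ is nonincreasing. Letting $z\uparrow1$ shows that its limit is $q_\infty=1/\Lambda_\infty$, read as zero if $\Lambda_\infty=\infty$. The generating function of $(q_k)$ is $1/((1-z)C(z))$. Hence $\sum_{j\le k}q_jC_{k-j}=1$, which gives $q_k\le1/\Lambda_{k+1}$.

The same generating function inverts the formula for $Y_t$:

$$h_t=\frac{\alpha_tW_t}{Y_t}=\sum_{k=0}^{t-1}q_k\,\frac{Y_{t-k}-Y_{t-k-1}}{Y_t}.$$

By (20), the fractions on the right form a probability vector, and the $k$-th is at most $\alpha_{t-k}$ for $k\le t-2$. Consequently,

$$q_\infty\le h_t\le q_L+\sum_{k<L}q_k\alpha_{t-k}\qquad(1\le L<t).\tag{21}$$

**Step 3: summable correlations.** Since $\alpha_t\to0$, letting $t\to\infty$ and then $L\to\infty$ in (21) gives $h_t\to1/\Lambda_\infty$. Summing (19) proves the first claim.

**Step 4: long-range correlations.** Put $\chi=1/(2-\beta)<1$. Since $\Lambda_m\asymp m^{1-\beta}$, Theorem 1 with $n=t$ gives $R_t=O(t^{-\beta\chi})$. Also $q_k=O((k+1)^{\beta-1})$.

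Take $L=\lceil\eta t^\chi\rceil$ in (21), and use $\alpha_s=h_sR_s$. For large $t$, the sum in (21) is at most

$$KL^\beta t^{-\beta\chi}\max_{t/2\le s\le t}h_s,$$

where $K$ does not depend on $\eta$. Fix $\eta>0$ so small that the factor before the maximum is eventually at most $1/4$. Then $\tilde h_t=t^{(1-\beta)\chi}h_t$ satisfies

$$\tilde h_t\le K'+\tfrac12\max_{s\le t}\tilde h_s$$

for some constant $K'$ and all large $t$. It follows that $\tilde h_t$ is bounded. Summing (19) gives

$$R_t^{-1}=O\bigl(t^{1-2(1-\beta)\chi}\bigr)=O(t^{\beta\chi}),$$

which is the matching lower bound. ∎

### A.7 Proof of Proposition 1

Toss a fair coin. On heads, let the $\nabla_t$ be independent standard Gaussians. On tails, divide the times $2,3,\dots$ into consecutive blocks of length 400. Let $\nabla_t$ equal an independent uniform sign on each block, and set $\nabla_1=-\nabla_2$. This stream has the stated mean, variance, and envelope.

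Condition on tails. Then $S_t=1-\bar g_t^2$ and $\bar g_2=0$. By induction, $|\bar g_t|<1$ and $\bar a_t>0$ for all $t\ge2$, so (4) is well defined.

Let $m_t=\sum_sw_{t,s}\bar g_s$. Call a time $p$ *settled* if $\bar a_p\le0.9$ and $|m_p-\nabla_p|\le0.1$. Time 1 is settled.

Suppose that $p$ is settled and the sign changes at time $p+1$. By symmetry, take $\nabla_p=-1$. During the following run of $+1$'s, the quantity $y_t=(1+\bar g_t)/2$ is nondecreasing, and it is at least $0.1$ because $\bar a_p\le0.9$.

The observations equal to $-1$ have total weight $1-y_t$, and all occur by time $p$. So the times up to $p$ have weight at least $1-y_t$. Their weights are proportional to $w_{p,s}$, and Jensen's inequality gives

$$T_t\ge(1-y_t)(\bar g_t-m_p)^2\ge(1-y_t)(2y_t-0.1)^2\ge(1-y_t)y_t^2.$$

Since $S_t=4y_t(1-y_t)$, throughout the run we have

$$1-\bar a_t\ge y_t/5\ge0.02.\tag{22}$$

Thus $1-\bar g_{p+j}\le2(0.98)^j$ at the $j$-th step of the run. For $j\ge400$, split the average $m_{p+j}$ at time $p+200$ to obtain

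$$1-m_{p+j}\le2(0.98)^{j-200}+2(0.98)^{200}<0.1.$$

At these times $\bar g_{p+j}\ge0.9$, and (22) gives $\bar a_{p+j}\le0.9$. So every time at least 400 steps into the run is settled.

Every run after time 1 has length at least 400, so the argument applies to all runs by induction. In particular, $|\bar g_t|\ge0.9$ at the end of every block. Since tails has probability $1/2$, we have $r_t^2\ge0.81/2>0.4$ at all these times. ∎
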